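\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\title{Unconditional Lower Bounds for Work-Efficient Deterministic MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\mrc}{\textup{MRC}}
\newcommand{\TIME}{\textup{TIME}}
\newcommand{\TISP}{\textup{TISP}}
\renewcommand{\P}{\textup{P}}
\newcommand{\poly}{\textup{poly}}
\newcommand{\polylog}{\textup{polylog}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eval}{\textsc{Eval}}

\begin{document}
\maketitle

\begin{abstract}
We prove unconditional lower bounds for uniform deterministic MapReduce
algorithms whose total work is close to the sequential running time. For every
$c<1$ and $\eps>0$ there are functions, computable in polynomial time $t$ of
arbitrarily large degree, that have no algorithm with local memory $O(n^c)$,
work $O(t)$ and communication $O(t^{1-c-\eps})$, on any number of processors.
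For $t=2^{n^\delta}$ we give a language of sequential RAM time $O(t)$ that is
not decidable in polynomially many MRC rounds, even when every processor gets
time $t$ in every round. We also show that for every $c<1$, some function
computable in linear space and polynomial time $t$ has no constant-round
algorithm with local memory $O(n^c)$, near-linear total memory and work
$O(t)$. These results give a negative answer to a fine-grained form of a
question of Fish~et~al.\ on data locality. They carry over to the uniform
deterministic BSP and MPC models.
\end{abstract}

\section{Introduction}

A MapReduce program~\cite{DG} breaks a computation into pieces, each of which
fits in the memory of one small processor. The program is useful when the
pieces seldom need to communicate and, taken together, do little more work than
a sequential program would. Much of parallel and external-memory algorithm
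design is a search for such decompositions, one problem at a time.

Do they always exist? Karloff, Suri and Vassilvitskii~\cite{KSV}, who defined
the class MRC, raised the question of whether its deterministic version
contains $\P$. Fish, Kun, Lelkes, Reyzin and Tur\'an~\cite{FKLRT} introduced
uniform classes $\mrc[f,g]$, with $f$ rounds and time $g$ per processor, and
asked whether every efficiently solvable problem can be solved efficiently with
data locality. The expected answer is no. The known evidence, however, relies
on a hardness assumption, on a random oracle, or on a restriction of what the
processors may compute or send.

The question in~\cite{FKLRT} permits any polynomial loss of efficiency, and in
that form a negative answer would separate $\P$ from logarithmic space. We
study its fine-grained form. Given a problem with sequential running time $t$,
is there a MapReduce algorithm whose total work is about $t$ and whose
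communication is far below $t$? We prove that in general there is not. The
algorithms we rule out are uniform and deterministic. They may use any number
of processors and encode their messages in any way, and the shuffle is free.
Table~\ref{tab:results} lists the communication bounds.

\begin{table}[ht]
\caption{In each row, a problem with sequential RAM time $O(t)$ has no uniform
deterministic algorithm meeting all three bounds, even up to constant factors.
Here $\eps>0$ is fixed first, $0<\delta<1$ is rational, and $\gamma<\delta^2$.
The last row concerns a language, and the others concern functions with $n$
output bits.}
\label{tab:results}
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
\hline
Thm. & Time $t$ & Local memory & Work & Comm.\\
\hline
\ref{thm:main} & $n^k$, infinitely many $k$ & $n^c$, $c<1$ fixed first
  & $t$ & $t^{1-c-\eps}$\\
\ref{thm:scalable} & $n^k$, every $k\ge2$ & $n^c$, some $c>0$
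  & $t$ & $t/n^{\eps}$\\
\ref{thm:polylog}(a) & $n^k$, every $k\ge2$ & $2^{(\log n)^c}$, every $c<1$
  & $t\,\polylog(n)$ & $t/n^{\eps}$\\
\ref{thm:polylog}(b) & $2^{\lceil\log n\rceil^3}$ & $n^c$, every $c<1$
  & $t\,\polylog(n)$ & $t^{1-c}$\\
\ref{thm:language} & $2^{\lceil n^\delta\rceil}$ & $n^c$, every $c<1$
  & $t\,2^{n^\gamma}$ & $t^{1-\eps}$\\
\hline
\end{tabular}
\end{table}

The first row is our main result. It implies that on an MRC cluster with a
given memory exponent, no fixed polynomial number of rounds suffices to compute
all polynomial-time functions with constant overhead in work. To our knowledge
this is the first unconditional polynomial round lower bound for
polynomial-time problems against algorithms that may send arbitrary messages
and do as much work as the sequential algorithm. It does not separate $\P$ from
MRC, since MRC allows polynomial overhead.

We begin by reducing MapReduce to a simple model in which a host hands out
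small self-contained tasks (Section~\ref{sec:models}). We then show that data
locality can be traded for sequential speed (Section~\ref{sec:speedup}) and
derive the bounds in the table (Section~\ref{sec:bounds}). Finally, against
constant-round algorithms with near-linear total memory, we obtain a hard
function that needs only linear space (Section~\ref{sec:rounds}). In the BSP
and MPC models this shows that more rounds give more power when both memory and
total work are held fixed.

The proofs apply a hypothetical algorithm to its own processors. A processor
that rarely communicates is running a long computation with a short
description, so a MapReduce algorithm for simulating general programs can
simulate it on still smaller processors. After $O(\log\log n)$ repetitions a
processor's entire state has fewer than $\log n$ bits, and a long stretch of its
computation can be replaced by one table lookup. If the lookups save more than
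the repetitions cost, the time hierarchy theorem fails. The limits of this
argument are discussed in Section~\ref{sec:open}.

\section{Background and Previous Work}

\subsection{MapReduce}

Matching the sequential work up to a constant factor is a standard goal. It is
the notion of optimality in Valiant's BSP model~\cite{Valiant}, and it is one of
the requirements on the minimal MapReduce algorithms of Tao, Lin and
Xiao~\cite{TLX}, along with constantly many rounds and linear total memory.

For unrestricted algorithms with local memory $S$, Roughgarden, Vassilvitskii
and Wang~\cite{RVW} proved lower bounds of $\Omega(\log_S n)$ rounds, which is a
constant when $S=n^c$. They also showed that a superconstant bound for a problem
in $\P$, valid for every polynomial number of processors, would separate $\P$
from $\textup{NC}^1$. Our theorems bound the work and the communication, so this
barrier does not apply to them.

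Larger lower bounds are known in three settings. Some hold for restricted
algorithms, such as those that evaluate a prescribed computation
graph~\cite{HK}, perform a prescribed set of products~\cite{PPRSU}, or
communicate database tuples~\cite{BKS}. Some are conditional, usually on the
hardness of graph connectivity (see~\cite{NS}). Others use an oracle. The
closest statement to ours is that of Chung, Ho and Sun~\cite{CHS}: relative to a
random oracle, some functions need nearly as many rounds as they need sequential
steps.

Without any of these, one can still observe that the total work is at least the
sequential complexity of the problem. Lingas~\cite{Lingas} recently used this
to bound the local running time of algorithms with few rounds. That argument
says nothing once an algorithm is allowed as much work as the sequential one,
which is the case we treat. In the related external-memory model~\cite{AV},
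Demaine~et~al.~\cite{DLLLV} give conditional lower bounds and a hierarchy
theorem for the number of cache misses.

\subsection{Complexity}

We write $\TIME(t)$ and $\TISP(t,s)$ for the usual Turing machine classes, the
second with simultaneous time and space bounds. The hierarchy theorems
of~\cite{FKLRT} rest on the statement
\begin{equation}\label{eq:star}
  \TISP(\poly(n),n)\not\subseteq\TIME(n^b)\quad\text{for every } b,
\end{equation}
which is derived there from the Exponential Time Hypothesis. Two recent
preprints claim to refute that hypothesis~\cite{Anthropic,OpenAI}, which adds
to the interest of unconditional results. Nothing here depends on those
preprints. We assume~\eqref{eq:star} only in Theorem~\ref{thm:rounds}(b).

Locality can sometimes be bought with a great deal of work. Williams~\cite{Wil}
showed that multitape Turing machine time $t$ can be simulated in space
$O(\sqrt{t\log t})$, with an exponential slowdown. Our results concern the other
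end of this tradeoff.

The ingredients of our proofs have precedents. Table lookup is the method of
Arlazarov~et~al.~\cite{ADKF}, and Hopcroft, Paul and Valiant~\cite{HPV} used it
to speed up Turing machines on random access machines. The kinship between
saving cache misses and saving logarithmic factors is familiar from particular
problems, such as 3SUM~\cite{BDP}. Applying a hypothetical algorithm at smaller
scales is the idea behind the amplification theorems of Allender and
Kouck\'y~\cite{AK} and of Lipton and Williams~\cite{LW}. From Santhanam and
Williams~\cite{SW} we take the device of using an assumption about all of $\P$
twice, choosing the second exponent after seeing the first algorithm. What we
add is a recursion to unbounded depth that keeps the total work under control
until the states are short enough to tabulate.

\section{Models}\label{sec:models}

This section defines the hard function, the MapReduce algorithms we consider,
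and the simpler model in which the proofs take place. All algorithms are
uniform and deterministic, and all logarithms are to base two.

\subsection{Random Access Machines}

We use the word RAM. A program is a finite list of unit-cost instructions of the
usual kinds: constants, direct and indirect addressing, arithmetic, bitwise
operations, shifts, conditional jumps, and halting. With word size $w$ it acts
on cells $0,\dots,2^w-1$, which start at zero except for the input. For a
problem with sequential time bound $t$, the word size is a constant multiple of
$\lceil\log t(n)\rceil$ and is known to the program. We need two standard
simulations.

\begin{description}
\item[(S1)] By multiple-precision arithmetic, a computation in the first $s$
cells with $w$-bit words can be carried out in the first
$O(s\lceil w/w'\rceil)$ cells with $w'$-bit words, provided $w'$ bits can
address them. The slowdown is $O(\lceil w/w'\rceil^2)$.
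\item[(S2)] Using a balanced search tree, a computation that touches $s$ cells
can be carried out in the first $O(s)$ cells. The slowdown is $O(\log s)$.
\end{description}

A \emph{configuration} consists of a program, a program counter, a word size
$w$, and the contents of cells $0,\dots,s-1$ for some $s\ge1$. We call these the
\emph{listed} cells. Fix a self-delimiting binary encoding, readable in linear
time, with fixed-width fields for the counter and the cells. For a fixed program
it has length $O(sw)$. An encoding may be padded with zeros to any greater
length.

\begin{definition}
Suppose $z$ encodes a configuration with word size at most
$\lceil\log t\rceil$. Run it for $t$ steps or until it halts, with the unlisted
cells starting at zero. Then $U(z,t)$ is the string $z$ with its program counter
and listed cells updated. For all other $z$, let $U(z,t)=z$. For a function
$t(n)$, write $U_t(z)=U(z,t(|z|))$.
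\end{definition}

An interpreter computes $U(z,t)$ in time $O(|z|+t)$. In particular $U_{n^k}$
maps $n$ bits to $n$ bits in sequential time $O(n^k)$. By a \emph{time bound} we
mean a function $t$, computable in time polynomial in $\log t(n)$, with
$n^2\le t(n)\le 2^{o(n)}$ for large $n$.

\subsection{MapReduce and MRC}

The input $x$ is presented as the key-value pairs $\langle i,x_i\rangle$. In
each round a mapper is called on every pair and emits new pairs. These are
sorted and grouped by key, and a reducer is called on each group to produce the
pairs for the next round. The computation ends when a reducer signals the last
round or no pairs remain, and the output is read from the final pairs. A single
program, given $n$ and the round number, performs all the calls. As
in~\cite{KSV}, it is a RAM program with $\Theta(\log n)$-bit words.

\begin{definition}
A MapReduce algorithm has \emph{local memory} $S$ if the input, output and
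workspace of every call fit in $S$ bits. Its \emph{work} is the total number of
steps taken by all calls. Its \emph{communication} is the total number of pairs
ever created, including the input pairs. Its \emph{total memory} is the largest
total length, in bits, of the pairs present at one time. All four are worst-case
functions of $n$.
\end{definition}

Counting pairs instead of bits only strengthens a communication lower bound.

The class $\mrc[f,g]$ of~\cite{FKLRT} consists of the languages decided in
$O(f)$ rounds by Turing machine mappers and reducers that use time $O(g)$ and
space $O(n^c)$, with $O(n^c)$ keys per round, for some $c<1$. We follow the usual
conventions that the pairs read and written by a call count toward its space,
and that the machine can recognize its last round. A round then involves
$O(n^2)$ pairs. So such a machine is a MapReduce algorithm in our sense, with
local memory $O(n^c\log n)$, communication $O(fn^2)$ and work $fg\cdot\poly(n)$.

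\subsection{Local Algorithms}

Keys and rounds play no part in most of our proofs. What matters is that the
work is done in a small number of small, self-contained pieces.

\begin{definition}
A \emph{task} is an encoding $y$ of a configuration that has word size at most
$\lceil\log|y|\rceil$ and halts without touching an unlisted cell. A
\emph{local algorithm} is a RAM program, called the \emph{host}, with one extra
instruction that replaces a task stored in its memory by the task's halting
configuration. The \emph{host time} counts this instruction as one step. The
\emph{work} is the total running time of all the tasks.
\end{definition}

\begin{lemma}\label{lem:local}
A MapReduce algorithm with local memory $S$, where $\log n\le S\le n$,
communication $Q$, work $W$ and total memory $M$ gives a local algorithm for the
same problem with tasks of $O(S)$ bits, host time $O(QS\log Q)$ and work
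$O(W(\log n/\log S)^2)$. The host touches $O(M)$ cells.
\end{lemma}

\begin{proof}
The host keeps the current list of pairs, performs each shuffle by merge sort,
and issues each call as a task. Every call consumes a pair, so there are at most
$Q$ calls. Comparing two pairs, preparing a task and reading its result take
$O(S)$ steps each. By (S1), a call can be written as a task of some length
$S'=\Theta(S)$ with word size $\lceil\log S'\rceil$, at a slowdown of
$O((\log n/\log S)^2)$. \qed
\end{proof}

When $S=n^{\Omega(1)}$ the work changes by only a constant factor.

\subsection{Other Models of Parallel Computation}\label{subsec:other}

In BSP~\cite{Valiant} and MPC~\cite{BKS}, processors keep their memories between
rounds. Give each of them $S$ bits, and let an idle processor cost nothing until
a message wakes it. Let $Q$ be $n$ plus the number of messages plus the number
of times a processor is active in a round. Each activation is a task, and the
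host can keep the processors' states in a search tree, so Lemma~\ref{lem:local}
holds for these models. It also holds in the external-memory model~\cite{AV}
with a cache of $S$ bits. There $Q$ is $n$ plus the number of block transfers,
and a task is the computation between two transfers.

Section~\ref{sec:bounds} uses MapReduce only through Lemma~\ref{lem:local}, so
its four theorems hold in all these models. In each of them $U_{n^k}$ can be
computed with work and communication $O(n^k)$ and local memory $O(\log n)$: one
processor runs the interpreter and fetches each cell when it is needed.

\section{A Speedup from Locality}\label{sec:speedup}

In this section we show that good local algorithms for $U$ would yield an
impossibly fast sequential algorithm. Before the details, here is the accounting
in the polynomial case. Suppose that $n$-bit configurations can be advanced
using tasks of $n^a$ bits, where $a<1$, while multiplying the work by a constant
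$C$. Applying this $O(\log\log n)$ times leaves tasks of $\frac12\log n$ bits and
multiplies the work by $C^{O(\log\log n)}$, a fixed power of $\log n$. A table
with $\sqrt n$ entries can advance any such task by a large number of steps at
once. We gain overall if the tasks at the bottom run, on average, for a larger
power of $\log n$ steps.

We first record the version of the time hierarchy theorem for RAMs~\cite{CR}
that we will contradict.

\begin{lemma}\label{lem:hierarchy}
Let $t$ be a time bound. No RAM computes $U_t$ on all sufficiently long inputs
in time $O(t/\log^2 t)$.
\end{lemma}

\begin{proof}
Suppose one does. Write $T=t(n)$ and $w=\lceil\log T\rceil$. By (S2) and (S1),
some program $B$ computes $U_t$ on $n$-bit inputs with word size exactly $w$, in
$O(T/\log T)$ steps and within the first $o(T)$ cells.

For a program $p$ and large $n$, let $z(p,n)$ be the $n$-bit encoding of the
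starting configuration of $p$ with word size $w$ whose listed cells hold $n$,
$w$ and the text of $p$. Let $D$ be the following program. It reads $n$, $w$ and
$p$ from its memory, writes out $z(p,n)$, and runs $B$ on this string. It
extracts from the result the content $v$ of cell $0$, stores $v\oplus1$ in its
own cell $0$, and halts.

Started from $z(D,n)$, the program $D$ halts within $O(n+T/\log T)$ steps, which
is less than $T$ for large $n$. So cell $0$ of $U_t(z(D,n))$ contains
$v\oplus1$. But $v$ is by definition the content of that cell. \qed
\end{proof}

The next definition describes one run of the recursion. Different levels may use
different algorithms.

\begin{definition}\label{def:ladder}
Fix a finite set of local algorithms. A \emph{ladder} is a sequence of pairs of
positive integers $(m_0,t_0),\dots,(m_L,t_L)$ with $t_i\ge m_i^2$, together with
algorithms $A_0,\dots,A_{L-1}$ from the set. For each $i<L$ and each $m_i$-bit
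input $z$, the algorithm $A_i$ must output $U(z,t_i)$ using
\begin{enumerate}
\item tasks of at most $m_{i+1}$ bits,
\item host time at most $t_i/t_{i+1}$, and
\item work at most $\varphi_it_i$.
\end{enumerate}
The \emph{overhead} of the ladder is $\Phi=\prod_{i<L}(1+\varphi_i)$.
\end{definition}

The second condition implies $t_0\ge t_1\ge\dots\ge t_L$.

\begin{lemma}\label{lem:descent}
For each finite set of local algorithms there is a RAM that, given a ladder with
$m_L\le\log t_0$ and an $m_0$-bit string $z$, computes $U(z,t_0)$ in time
\[
  O\left(\Bigl(\frac{(L+1)\,\Phi\,t_0}{\sqrt{t_L}}+2^{m_L}t_L\Bigr)
  \log t_0\right).
\]
\end{lemma}

\begin{proof}
First tabulate $U(y,t_L)$ for all $m_L$-bit strings $y$, in time
$O(2^{m_L}t_L)$. We define procedures $\Eval_i$ that map an $m_i$-bit string $y$
to $U(y,t_i)$. The procedure $\Eval_L$ consults the table. For $i<L$, the
procedure $\Eval_i$ simulates the host of $A_i$. When the host issues a task,
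the procedure pads it to $m_{i+1}$ bits and applies $\Eval_{i+1}$ repeatedly
until the configuration has halted. It then removes the padding and resumes the
host.

The word size of the task is at most
$\lceil\log m_{i+1}\rceil\le\lceil\log t_{i+1}\rceil$, and the task uses only
listed cells. So each application of $U(\cdot,t_{i+1})$ advances it faithfully
by $t_{i+1}$ steps or to its end. Correctness follows by downward induction on
$i$.

Next we count calls. Suppose one call of $\Eval_i$ issues tasks with running
times $\tau_1,\dots,\tau_q$. Then $q\le t_i/t_{i+1}$ and
$\sum_j\tau_j\le\varphi_it_i$, so the number of calls it makes to $\Eval_{i+1}$
is at most
\[
  \sum_{j=1}^q\Bigl(1+\frac{\tau_j}{t_{i+1}}\Bigr)
  \le(1+\varphi_i)\frac{t_i}{t_{i+1}}.
\]
The product telescopes. Hence the total number $N_i$ of calls to $\Eval_i$ is at
most $\Phi t_0/t_i$.

Each simulated host keeps the cells it touches in its own search tree, at a cost
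of $O(\log t_0)$ per step. We charge the copying of an argument and its result,
and the test for halting, to the procedure being called. Apart from its
subcalls, a call of $\Eval_i$ then costs $O((t_i/t_{i+1}+m_i)\log t_0)$, where
the first term is absent for $i=L$. Finally,
\[
  N_i\,\frac{t_i}{t_{i+1}}\le\frac{\Phi t_0}{t_{i+1}}
  \le\frac{\Phi t_0}{\sqrt{t_L}}
  \qquad\text{and}\qquad
  N_i\,m_i\le\frac{\Phi t_0}{\sqrt{t_i}}\le\frac{\Phi t_0}{\sqrt{t_L}}.
\]
Summing over the $L+1$ levels gives the bound. \qed
\end{proof}

Only the tasks are passed down the recursion. The hosts are simulated directly,
so the factor $\log t_0$ is paid once and does not compound.

\begin{lemma}\label{lem:noladder}
Let $t$ be a time bound, write $T=t(n)$, and fix a finite set of local
algorithms. There is no family of ladders, one for each large $n$ and computable
in time polynomial in $\log T$, with $(m_0,t_0)=(n,T)$ and
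\begin{equation}\label{eq:ladder}
  m_L\le\tfrac12\log T,\qquad t_L\le T^{1/4},\qquad
  \sqrt{t_L}\ge(L+1)\,\Phi\log^3T.
\end{equation}
\end{lemma}

\begin{proof}
Otherwise Lemma~\ref{lem:descent} computes $U_t$ in time
$O(T/\log^2T+T^{3/4}\log T)$, contrary to Lemma~\ref{lem:hierarchy}. \qed
\end{proof}

\section{Lower Bounds}\label{sec:bounds}

We now state the four communication lower bounds and then prove them in turn.
The first allows the processors to be as large as MRC permits.

\begin{theorem}\label{thm:main}
Let $0<c<1$ and $\eps>0$. For infinitely many integers $k$, the function
$U_{n^k}$ has no MapReduce algorithm with local memory $O(n^c)$, work $O(n^k)$
and communication $O(n^{(1-c-\eps)k})$.
\end{theorem}

The second fixes the function, which may take only quadratic time, and concerns
algorithms that are meant to scale down to every memory exponent.

\begin{theorem}\label{thm:scalable}
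For every integer $k\ge2$ and every $\eps>0$ there is a $c>0$ such that
$U_{n^k}$ has no MapReduce algorithm with local memory $O(n^c)$, work $O(n^k)$
and communication $O(n^{k-\eps})$.
\end{theorem}

In the models of Section~\ref{subsec:other}, this is optimal up to the factor
$n^\eps$. With smaller processors or a larger time bound, we can exclude more
than constant overhead.

\begin{theorem}\label{thm:polylog}
Let $0<c<1$ and $\eps>0$. No MapReduce algorithm computes $U_t$ with work
$t\cdot\polylog(n)$ in either of the following cases.
\begin{enumerate}
\item[(a)] $t=n^k$ for an integer $k\ge2$, the local memory is
$O(2^{(\log n)^c})$, and the communication is $O(n^{k-\eps})$.
\item[(b)] $t=2^{\lceil\log n\rceil^3}$, the local memory is $O(n^c)$, and the
communication is $O(t^{1-c})$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:language}
Let $0<\delta<1$ be rational and let $t(n)=2^{\lceil n^\delta\rceil}$. There is
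a language, decidable on a RAM in time $O(t)$, with the following property. For
all $c<1$, $\eps>0$ and $0<\gamma<\delta^2$, no MapReduce algorithm decides it
with local memory $O(n^c)$, work $O(t\,2^{n^\gamma})$ and communication
$O(t^{1-\eps})$.
\end{theorem}

\begin{remark}
For superpolynomial $t$, the sequential RAM has longer words than the
processors. This is not the source of the lower bounds. By (S1), the overheads
permitted in Theorems~\ref{thm:polylog}(b) and~\ref{thm:language} pay for
simulating words of $O(\log t)$ bits.
\end{remark}

Each proof builds ladders forbidden by Lemma~\ref{lem:noladder}. Decreasing
$\eps$ only strengthens the theorems, so we take $\eps\le1$ rational. In every
ladder, $m_0,\dots,m_{L-1}$ tend to infinity with $n$ and finitely many
algorithms are used. We may therefore use bounds that hold only for large
inputs. The ladders are given by explicit recurrences with rational exponents
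and are computable in time polynomial in $\log T$.

We start with Theorem~\ref{thm:main}. A single algorithm does not suffice here,
because the power of $\log n$ lost to its overhead may exceed the power gained
from the table. So we use one algorithm for all but a constant number of levels,
and use the remaining levels to raise the exponent.

\begin{proof}
Suppose the algorithm exists for all large exponents. Choose a rational $a$ with
$c<a<\min(1,c+\eps/4)$. By Lemma~\ref{lem:local}, for every large $j$ there is a
local algorithm $B_j$ for $U_{n^j}$ that, on inputs of large length $m$, has
tasks of at most $m^a$ bits, work at most $C_jm^j$ for a constant $C_j$, and
host time at most $m^{(1-c-\eps)j+1}$. If $\eps j\ge3$ then
$(c+\eps-a)j\ge a+1$, so the host time is at most
\begin{equation}\label{eq:host}
  m^{\,j-a(j+1)}.
\end{equation}
Fix $k\ge2$ such that all of this holds for every $j\ge k$.

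Let $m_0=n$ and $m_{i+1}=\lfloor m_i^a\rfloor$, and let $L$ be the first index
with $m_L\le\frac12\log n$. Then $L=O(\log\log n)$ and $m_L=\Omega(\log^an)$.
Choose a constant $K$ with $(1+C_k)^L\le\log^Kn$ for large $n$. Only now choose
an integer $d>2(K+4)/a$, and set
\[
  k_i=k+\max(0,\;i-(L-d)),\qquad t_i=m_i^{k_i},\qquad A_i=B_{k_i}.
\]
For large $n$ we have $L>d$, so $t_0=n^k$. Since $k_{i+1}\le k_i+1$, we have
$t_{i+1}\le m_i^{a(k_i+1)}$. By~\eqref{eq:host}, the host time of $A_i$ is
therefore at most $t_i/t_{i+1}$. So this is a ladder over the finite set
$\{B_k,\dots,B_{k+d}\}$.

All but at most $d$ levels use $B_k$. Hence $\Phi=O(\log^Kn)$, where only the
hidden constant depends on $d$. On the other hand, $t_L=m_L^{k+d}$ is
polylogarithmic in $n$ and $\sqrt{t_L}=\Omega(\log^{ad/2}n)$, with $ad/2>K+4$.
Thus~\eqref{eq:ladder} holds for large $n$, contradicting
Lemma~\ref{lem:noladder}. \qed
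\end{proof}

For Theorem~\ref{thm:scalable} the exponent $k$ stays fixed, and the last level
uses much smaller processors.

\begin{proof}
Suppose the algorithm exists for every $c>0$, and let $a=\eps/(2k)$. For each
rational $0<b\le a$, apply Lemma~\ref{lem:local} to the algorithm with $c=b/2$.
This gives a local algorithm $B_b$ that, for large input length $m$, has tasks
of at most $m^b$ bits, work at most $C_bm^k$ and host time at most
$m^{k-\eps/2}$.

Let $d$ be an integer to be chosen. Put $m_0=n$,
$m_{i+1}=\lfloor m_i^a\rfloor$ and $t_i=m_i^k$, up to the first index $\ell$
with $m_\ell\le\log^dn$. Use $A_i=B_a$ for $i<\ell$. Finish with $L=\ell+1$,
$b=\min(a,1/(2d))$ and
\[
  A_\ell=B_b,\qquad m_L=\lfloor m_\ell^b\rfloor,\qquad
  t_L=\lfloor m_\ell^{\eps/2}\rfloor.
\]
At every level $t_{i+1}\le m_i^{\eps/2}$, so the host time is at most
$t_i/t_{i+1}$. Also $t_L\ge m_L^2$, because $2b\le\eps/2$. So this is a ladder.

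Since $\ell=O(\log\log n)$, we have $\Phi=O(\log^Kn)$ for a constant $K$ that
depends on $a$ and $C_a$ but not on $d$. Moreover $m_L\le\sqrt{\log n}$, and
$m_\ell=\Omega(\log^{ad}n)$. So $t_L$ is polylogarithmic and
$\sqrt{t_L}=\Omega(\log^{ad\eps/4}n)$. Any $d>4(K+4)/(a\eps)$
gives~\eqref{eq:ladder}. \qed
\end{proof}

Next we prove Theorem~\ref{thm:polylog}. In part (a) the sizes fall so quickly
that the overheads multiply to a single power of $\log n$. In part (b) the table
saves more than any such power.

\begin{proof}
(a) Suppose the algorithm exists. Choose a rational $a$ with $c<a<1$, and put
$\sigma(m)=2^{\lfloor\lceil\log m\rceil^a\rfloor}$. Lemma~\ref{lem:local} gives a
local algorithm that, for large $m$, has tasks of at most $\sigma(m)$ bits, host
time at most $m^{k-\eps/2}$, and work at most $(\log^Km-1)m^k$ for some constant
$K$. We use it at every level.

Let $d$ be an integer to be chosen. Start from $m_0=n$. As long as
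$\sigma(m_i)>\frac12\log n$, put
\[
  m_{i+1}=\max(\sigma(m_i),\lceil\log n\rceil^d).
\]
At each such step $\log\log n=O((\log m_i)^a)$. So with $b=(1+a)/2$ we have
$\log m_{i+1}\le(\log m_i)^b$ for large $n$. The process therefore reaches an
index $\ell=O(\log\log n)$ with $\sigma(m_\ell)\le\frac12\log n$. Put
$t_i=m_i^k$ for $i\le\ell$, and finish with $L=\ell+1$, $m_L=\sigma(m_\ell)$ and
$t_L=\lfloor m_\ell^{\eps/2}\rfloor$.

At every level $m_{i+1}=m_i^{o(1)}$. Hence $t_{i+1}\le m_i^{\eps/2}$ and
$t_L\ge m_L^2$, and this is a ladder. Its overhead is
\[
  \Phi\le\prod_{i\le\ell}(\log n)^{Kb^i}\le(\log n)^{K/(1-b)}.
\]
Since $\log^dn\le m_\ell\le n^{o(1)}$, any $d$ with $d\eps/4>K/(1-b)+4$
gives~\eqref{eq:ladder}.

(b) Suppose the algorithm exists, and choose a rational $a$ with $a^3<c<a$.
Lemma~\ref{lem:local} gives a local algorithm with tasks of at most $m^a$ bits,
work $t(m)\cdot\polylog(m)$ and host time $t(m)^{1-c+o(1)}$. Take the $m_i$ and
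$L$ from the proof of Theorem~\ref{thm:main}, and put $t_i=t(m_i)$. Then
$t_{i+1}=t_i^{a^3+o(1)}$, so this is a ladder. It has
\[
  \log\Phi=O((\log\log n)^2)\qquad\text{and}\qquad
  \log t_L=\Theta((\log\log n)^3),
\]
which gives~\eqref{eq:ladder}. \qed
\end{proof}

In Theorem~\ref{thm:language} the permitted overhead is large enough for us to
recover a configuration one bit at a time.

\begin{proof}
Let $t'(m)=t(2m)$. The language consists of the strings $ze$ with $|z|=|e|$ such
that $U_{t'}(z)$ and $e$ have a $1$ in a common position. It is decidable in
time $O(t)$.

Suppose it has an algorithm as in the statement. Choose a rational $a$ with
$\max(c,0)<a<1$, and choose $\gamma'$ with $\gamma<\gamma'<\delta^2$. Apply
Lemma~\ref{lem:local} and run the resulting algorithm once for each unit vector
$e$. This is a local algorithm for $U_{t'}$. For large $m$ it has tasks of at
most $m^a$ bits, host time at most $t'(m)^{1-\eps/2}$ and work at most
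$(2^{m^{\gamma'}}-1)\,t'(m)$.

Let $T=t'(n)$, $m_0=n$ and $m_{i+1}=\lfloor m_i^a\rfloor$. Let $L$ be the first
index with $m_L\le\frac12\log T$. Since $\log T=\Theta(n^\delta)$, we have
$1\le L=O(1)$. Put $t_i=t'(m_i)$ for $i<L$, and
\[
  t_L=2^{\lfloor(\eps/4)\log t_{L-1}\rfloor}\le T^{1/4}.
\]
For large $n$ we have $t_i\ge m_i^2$ and $t_{i+1}\le t_i^{\eps/2}$ throughout,
so this is a ladder. Its overhead satisfies $\log\Phi=O(n^{\gamma'})$. Finally,
$2m_{L-1}>\log T\ge n^\delta$, so $\log t_L=\Omega(n^{\delta^2})$. This
gives~\eqref{eq:ladder}. \qed
\end{proof}

We close the section by restating two of the theorems in terms of rounds.

\begin{corollary}\label{cor:rounds}
For all $0<c<1$ and $\alpha,\beta\ge0$ there is a $k$ such that $U_{n^k}$ has no
MapReduce algorithm with local memory $O(n^c)$, total memory $O(n^\beta)$, work
$O(n^k)$ and $O(n^\alpha)$ rounds. The case $\beta=2$ covers the memory allowed
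in MRC.
\end{corollary}

\begin{proof}
Such an algorithm has communication $O(n^{\alpha+\beta})$. Apply
Theorem~\ref{thm:main} with $\eps=(1-c)/2$ and take $k$ large. \qed
\end{proof}

\begin{corollary}\label{cor:mrc}
Let $\delta$, $t$, $\eps$ and $\gamma$ be as in Theorem~\ref{thm:language}. The
language of that theorem is not in $\mrc[f,g]$ if $f\le t^{1-\eps}$ and
$fg\le t\,2^{n^\gamma}$. In particular it is not in
$\mrc[\poly(n),\,t\cdot\poly(n)]$.
\end{corollary}

\begin{proof}
The communication is $O(fn^2)$ and the work is $fg\cdot\poly(n)$. The polynomial
factors are absorbed by slightly decreasing $\eps$ and increasing $\gamma$. \qed
\end{proof}

In the last class, a single processor has more time in a single round than the
sequential algorithm needs for the whole problem.

\section{Rounds for Linear-Space Functions}\label{sec:rounds}

The interpreter for $U_{n^k}$ may use $n^k$ cells. So
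Corollary~\ref{cor:rounds} leaves open whether the cluster is short of rounds or
short of total memory. We now remove this ambiguity for clusters with
near-linear total memory.

Define $V(z,t)$ in the same way as $U(z,t)$, except that the run also stops just
before an instruction that would touch an unlisted cell. Write
$V_k(z)=V(z,|z|^k)$. A RAM computes $V_k$ in time $O(n^k)$ with $O(n)$ cells,
and a Turing machine computes it in polynomial time and linear space.

\begin{theorem}\label{thm:rounds}
Let $0<c<1$. Call a MapReduce algorithm for $V_k$ \emph{economical} if it has
local memory $O(n^c)$, total memory $n\cdot\polylog(n)$ and work $O(n^k)$.
\begin{enumerate}
\item[(a)] For infinitely many $k$, no economical algorithm for $V_k$ runs in
$O(1)$ rounds.
\item[(b)] Assume~\eqref{eq:star}. Then for every $\alpha$ and infinitely many
$k$, no economical algorithm for $V_k$ runs in $O(n^\alpha)$ rounds.
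\end{enumerate}
\end{theorem}

Lemma~\ref{lem:hierarchy} is not available for $V_k$, since a faster algorithm
may use more space than $V_k$ can simulate. Instead we repeat the speedup until
it amounts to a polynomial factor.

\begin{lemma}\label{lem:collapse}
Fix $c$ and $\alpha$. If $V_k$ has an economical $O(n^\alpha)$-round algorithm
for all large $k$, then $\TISP(\poly(n),n)\subseteq\TIME(n^b)$ for some $b$.
\end{lemma}

\begin{proof}
The functions $U$ and $V$ agree on tasks, so Lemma~\ref{lem:descent} holds with
$V$ in place of $U$, by the same proof. The assumed algorithms have
communication $O(n^{\alpha+2})$. So the ladders in the proof of
Theorem~\ref{thm:main} exist for $V$, with one fixed $k\ge2$ and arbitrarily
large $d$. For every constant $e$ we thus obtain a RAM program $F_e$ that
computes $V_k$ on $m$-bit inputs in time $O(m^k/\log^em)$.

Consider the space used by $F_e$. Only one host per level is alive at a time,
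and their search trees can be allocated on a stack. By Lemma~\ref{lem:local},
the top host touches $O(m\log^hm)$ cells, for an integer $h$ that does not
depend on $e$. The other $O(\log\log m)$ hosts have inputs of at most $m^a$
bits, so together they touch $o(m)$ cells. The table also takes $o(m)$ cells.
Hence $F_e$ uses $O(m\log^{h+1}m)$ bits. Let $J=h+2$.

Now let $y$ be a task of large length $m$ whose running time is $\tau>m^k$, and
which leaves a one-bit answer in cell $0$. Let $y'$ be a task that stores $y$,
applies $F_e$ to it until it has halted, and leaves the same answer in its own
cell $0$. By (S1) we can write down such a $y'$, of length
$m'=m\lceil\log m\rceil^J$, in time $O(m')$. Its running time is
\[
  \tau'=O\bigl(\lceil\tau/m^k\rceil\,m^k/\log^em\bigr)
  \le\tau/\lceil\log m\rceil^{e-1}.
\]

Take any language in $\TISP(\poly(n),n)$. For some integer $j$, its computation
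on an input of large length $n$ is a task of length $n^2$ with running time at
most $n^{2j}$. Choose $e=jJ+1$, so that $\tau'(m')^j\le\tau m^j$. We decide the
language as follows. Run the current task $y$ for $|y|^k$ steps. If it halts,
output its answer. Otherwise replace $y$ by $y'$ and repeat.

Throughout this process $\tau m^j\le n^{4j}$, and so $m\le n^4$. Each
replacement at least doubles $m$, so there are $O(\log n)$ replacements. The
total time is $O(n^{4k}\log n)$, and the exponent does not depend on the
language. A Turing machine simulates the RAM with a fixed polynomial slowdown.
\qed
\end{proof}

Constant-round algorithms also save space.

\begin{lemma}\label{lem:space}
Fix $0<c<1$. If for all large $k$ the function $V_k$ has a constant-round
MapReduce algorithm with local memory $O(n^c)$ and polynomial work, then
$\P\subseteq\TISP(\poly(n),n)$.
\end{lemma}

\begin{proof}
A constant-round algorithm with local memory $S$ and polynomial work can be
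simulated in polynomial time and workspace $O(S)$, given read-only access to its
input. To list the pairs produced in round $r$, go through the keys in
increasing order. To find the next key, and again to collect its values,
recursively list the pairs of round $r-1$ and apply the mapper to each. Then run
the reducer. The recursion has constant depth and polynomial branching, and each
level stores $O(S)$ bits.

Fix a rational $a$ with $c<a<1$. Suppose a language is decidable in polynomial
time and space $O(n^s)$, with $s\ge1$ rational. Its computation on an input $x$
is a task $y$ of length $N$, where $n\le N=O(n^s\log n)$, and each bit of $y$ is
computable from $x$ in polynomial time and space $O(n)$. For large $k$ the task
halts within $N^k$ steps, so the answer is a bit of $V_k(y)$. Apply the
simulation above, recomputing the bits of $y$ on demand. This decides the
language in polynomial time and space $O(n+N^c)=O(n^{\max(1,as)})$. Every
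language in $\P$ starts with some finite $s$, so finitely many repetitions bring
the space down to $O(n)$. \qed
\end{proof}

Theorem~\ref{thm:rounds} now follows.

\begin{proof}
Part (b) is the contrapositive of Lemma~\ref{lem:collapse}. If part (a) fails,
Lemmas~\ref{lem:space} and~\ref{lem:collapse} give
$\P\subseteq\TISP(\poly(n),n)\subseteq\TIME(n^b)$, contradicting the time
hierarchy theorem. \qed
\end{proof}

\begin{corollary}\label{cor:bsp}
Let $0<c<1$, and consider the BSP or MPC model of Section~\ref{subsec:other},
in which idle processors do no work. For infinitely many $k$, among algorithms
with local memory $O(n^c)$, total memory $n\cdot\polylog(n)$ and work $O(n^k)$,
those with $O(n^k)$ rounds compute strictly more functions than those with
$O(1)$ rounds.
\end{corollary}

\begin{proof}
One processor can run the interpreter for $V_k$ while the others hold its $O(n)$
cells. This takes $O(n^k)$ rounds and $O(n^k)$ work. For the lower bound,
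Lemma~\ref{lem:collapse} uses the model only through Lemma~\ref{lem:local}.
Lemma~\ref{lem:space} also applies: if every processor sends its state to itself
in each round, we get a MapReduce algorithm with $O(1)$ rounds and polynomial
work. \qed
\end{proof}

\begin{remark}
Removing the assumption from Theorem~\ref{thm:rounds}(b) would give a time
hierarchy within linear space, a problem of Wagner and Wechsung~\cite{WW} that
is highlighted in~\cite{FKLRT}. Indeed, suppose
$\TISP(\poly(n),n)=\TISP(n^b,n)$. Computing the output bits one after another,
with one Turing machine step per round, gives every $V_k$ an algorithm whose
rounds and work are bounded by one fixed polynomial. For large $k$ this
algorithm is economical.
\end{remark}

\section{Discussion and Open Problems}\label{sec:open}

We have shown without assumptions that some efficient computations cannot be
turned into deterministic MapReduce algorithms that keep their efficiency and
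communicate little. Whether $\mrc[\poly(n),\poly(n)]$ equals $\P$ remains open,
and so does the corresponding question for a constant number of rounds.

For polynomial time and local memory $n^c$ we exclude only constant overhead.
Can polylogarithmic overhead be excluded there too? Our argument does not reach
that far. Its $\Theta(\log\log n)$ levels would cost a factor of
$2^{\Theta((\log\log n)^2)}$, while the table recovers only a power of $\log n$.
For a similar reason our polynomial-time results concern functions, since
recovering a configuration bit by bit multiplies the work by its length. A
version for languages would be of interest, as would explicit values of $k$ in
Theorem~\ref{thm:main} and of $c$ in Theorem~\ref{thm:scalable}.

Blocked algorithms for problems such as matrix multiplication reduce
communication by a small fixed power of the local memory. Our bounds do not
exclude a saving of that size for all of $\P$, and we ask whether it can be
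excluded. Finally, the proofs rest on the deterministic time hierarchy. Lower
bounds of this kind for randomized MapReduce algorithms appear to need a new
idea.

\end{document}
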